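# The Limits of Spectral Co-Regularization in Simultaneous Online Multitask Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online classification of $K$ tasks whose labels must all be predicted at each time step. Suppose the tasks are separated with margin 1 by vectors of norm at most $R$ spanning at most $r$ dimensions, and the $K$ instances of each step are orthonormal. Independent Perceptrons make at most $KR^2$ mistakes, and the analysis of the matrix Perceptron suggests that a factor $K$ can be saved. We show that in general it cannot. For fixed $r\ge2$, unrestricted dimension and $R^2\ge24\max\{r,K/r\}$, the minimax number of mistakes is $R^2+(KR^2)^{2/3}$ up to logarithmic factors. When $R^2$ is of order $K$ this is $K^{4/3}$, whereas $O(K\log K)$ mistakes suffice if labels are revealed one at a time. We also give bounds for correlated instances and growing rank. The algorithm behind our upper bounds is not efficient. Finally, we show that the matrix Perceptron, with any differentiable unitarily invariant norm, can be forced to make $\Omega(KR^2)$ mistakes on identical tasks whose instance matrices have spectral norm at most $\sqrt2$ (for $K$ divisible by 4 and $R^2\ge\max\{2K,200\}$).

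**Keywords:** mistake bounds, lower bounds, multitask learning, spectral regularization

## 1. Introduction

In this work we ask how much an online classifier can gain from knowing that its tasks share a low dimensional subspace. We adopt the *simultaneous* protocol of Cavallanti, Cesa-Bianchi and Gentile (2010), henceforth CCG. At each step the learner receives one instance for each of $K$ tasks, predicts $K$ labels, and only then sees the correct ones.

For this protocol CCG introduced a matrix Perceptron based on Schatten norms. They identified the conditions favorable to it as related reference vectors and unrelated instances, and showed that it can improve on $K$ independent Perceptrons by a factor of about $K$. Their bound, however, depends on the algorithm's own run. It gives the factor $K$ when every erroneous step contains about $K$ mistakes, and gives no improvement when mistakes occur one at a time (CCG, Theorem 9 and Remarks 10 and 11). This leaves open what can be guaranteed from assumptions on the data alone. Lower bounds in terms of task relatedness are the last of their open problems.

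A simple count suggests that the factor $K$ should always be attainable. Assume the reference vectors have norm at most $R$ and lie in a plane. Learning the plane should cost about $R^2$ mistakes, and locating each task within it should cost about $\log R$. When labels arrive one at a time, $O(R^2+K\log R)$ mistakes do suffice. In the simultaneous protocol the adversary could multiply the first term by asking many tasks the same question at once, but orthonormal instances appear to forbid this.

We show that they do not. A single free coefficient per task lets the adversary disguise many copies of one question as mutually orthogonal vectors. The resulting loss is polynomial, and we determine its exponent.

### 1.1 Main Contributions

Our first contribution is a lower bound for all learners, including randomized ones. For orthonormal instances, rank two and $R^2\ge\max\{48,12K\}$, it is of order $R^2+(KR^2)^{2/3}/\log(KR)$ in sufficiently high dimension. Hence for $R\le K$ the gain over the baseline bound $KR^2$ is at most $(KR^2)^{1/3}$, up to a logarithm.

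Our second contribution is an upper bound that also covers nonseparable data. For every fixed rank $r\ge2$, and every bound on the correlation among instances, it matches the lower bound up to logarithmic factors throughout the range (1) below. For growing $r$ the bounds still match outside one interval of parameters, inside which they may differ by a further factor $r^{1/3}$. The upper bound is information-theoretic.

Third, we show that the dependence of CCG's bound on the run reflects the actual behavior of their algorithm. No differentiable unitarily invariant norm guarantees more than a constant factor improvement on $KR^2$, even for identical tasks and instance matrices of spectral norm at most $\sqrt2$.

Section 2 defines the problem and states the main result. Sections 3 and 4 prove the lower and the upper bound, with one proof deferred to the appendix. Section 5 treats the matrix Perceptron.

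### 1.2 Related Work

Besides CCG, the closest work is that of Kakade et al. (2012). They bound the regret in the simultaneous protocol through the trace norm of the reference matrix and the spectral norm of the instances. Their bounds grow with the number of steps. Dekel et al. (2007) couple simultaneous tasks through the loss rather than through the reference vectors.

Matching upper and lower regret bounds are known when a single task is active at each step. Cesa-Bianchi et al. (2022) obtain them in terms of task variance, and Laforgue et al. (2022) obtain them for trace norm balls under random activations. Herbster et al. (2020) also activate one task at a time, and assume that few distinct hypotheses serve all tasks. The effect studied here cannot occur in these protocols. Qiao and Wu (2026) study batches of adversarial sizes in prediction with expert advice, and Cai et al. (2026) give sharp statistical rates for estimating a shared subspace. We are not aware of an earlier minimax mistake bound for low-rank tasks in the simultaneous protocol.

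Several of our tools are borrowed. The reduction to weighted trees adapts Littlestone (1988) and Attias et al. (2023). Gaussian perturbation of a large margin classifier is familiar from Langford and Shawe-Taylor (2002), and the control of adaptive choices by mutual information from Russo and Zou (2016). The appendix uses an offset maximal inequality in the style of Rakhlin and Sridharan (2014). The lower bound is reminiscent of batch codes (Ishai et al., 2004), in which one bit can be read in many disjoint ways.

## 2. The Simultaneous Protocol with Low-Rank Tasks: Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\langle M,N\rangle=\mathrm{TR}(M^\top N)$. The Schatten $p$-norm is $\|\cdot\|_{s_p}$, so that $p=1,2,\infty$ give the trace, Frobenius and spectral norms. Vector norms are Euclidean. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Fix integers $K\ge2$ and $1\le r\le K$, and reals $R\ge1$ and $1\le\kappa\le K$. At time $t$ the learner sees a matrix $X_t=[x_{1,t},\dots,x_{K,t}]\in\mathbb R^{d\times K}$ with
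$$\|x_{i,t}\|=1\quad\text{for all } i,\qquad \|X_t\|_{s_\infty}^2\le\kappa .$$
It predicts $K$ labels, and then receives $y_{1,t},\dots,y_{K,t}\in\{-1,1\}$. Each wrong label is one mistake. The case $\kappa=1$ means that the instances of each step are orthonormal, while $\kappa=K$ imposes no restriction.

Let $\mathcal U$ be the set of matrices $U=[u_1,\dots,u_K]$ of rank at most $r$ with $\|u_i\|\le R$ for all $i$. The hinge loss of $U$ on a sequence is $\sum_{t}\sum_i[1-y_{i,t}u_i^\top x_{i,t}]_+$. We say that $U$ *separates* the sequence if this loss is zero, and that the sequence is *separable* if some $U\in\mathcal U$ separates it.

For each $d$, take the infimum over randomized learners of the worst-case expected number of mistakes on finite separable sequences. Let $\mu^*$ be the supremum of this quantity over $d$. Independent Perceptrons give $\mu^*\le KR^2$.

Our lower bound assumes
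$$r\ge2,\qquad R^2\ge24\max\Big\{r,\frac K{\kappa r}\Big\}.\tag{1}$$
Up to the constant, the condition $R^2\ge K/(\kappa r)$ is needed for even one separable step to exist. Indeed, if $P$ projects onto the column space of a separating $U$, then $K/R^2\le\|PX_t\|_{s_2}^2\le\kappa r$.

**Theorem 1** *Assume (1), and let $\Lambda=\ln(KR)$ and $Q=r\,(\kappa K^2R^4)^{1/3}$. There are absolute constants $c,C>0$ such that*
$$c\Big(\min\{K,\kappa r\}R^2+\frac{\min\{Q,\,KR\sqrt r\}}{\Lambda}\Big)\ \le\ \mu^*\ \le\ \min\Big\{KR^2,\ C\big(\kappa rR^2+\Lambda Q\big)\Big\}.$$

**Corollary 2** *Assume (1), and let $M=\min\{KR^2,\ \kappa rR^2+Q\}$. Then $\mu^*=O(\Lambda M)$ and $\mu^*=\Omega\big(M/(r^{1/3}\Lambda)\big)$. If $K\le\kappa R$ or $K\ge\kappa R\,r^{3/2}$, then $\mu^*=\Omega(M/\Lambda)$.*

**Proof** If $\kappa r\ge K$, the lower bound of Theorem 1 is already of order $KR^2$. Otherwise, use the identity $Q=r^{1/3}(\kappa rR^2)^{1/3}(KR\sqrt r)^{2/3}$. For the last claim, $K\le\kappa R$ implies $Q\le\kappa rR^2$, and $K\ge\kappa Rr^{3/2}$ implies $Q\le KR\sqrt r$. ■

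For $\kappa=1$ and fixed $r$ this is the rate $R^2+(KR^2)^{2/3}$. Up to logarithms, a factor $K$ improvement is then possible exactly when $R\ge K$.

## 3. A Lower Bound for All Learners

In this section we prove the left inequality of Theorem 1.

**Theorem 3** *Assume (1). In sufficiently large dimension, for every randomized learner there is a separable sequence on which the expected number of mistakes is*
$$\Omega\Big(\min\{K,\kappa r\}R^2+\frac{\min\{Q,\,KR\sqrt r\}}{\Lambda}\Big).$$
*This holds even if the learner is given all instance matrices in advance.*

We first describe the idea for $r=2$ and $\kappa=1$. All tasks share a vector $\varepsilon$ of random signs, and at time $t$ the adversary would like to give the instance $e_t$ to many of them. Each task $i$ also has one private coefficient, chosen so that $u_i$ is orthogonal to a fixed sparse vector, its *mask*. Adding or subtracting the mask leaves the label of an instance unchanged. If the mask has an entry $\pm1$ in position $t$, it can therefore be used to cancel $e_t$. The remainders are nearly orthogonal for different tasks, yet all have label $\varepsilon_t$. A mask with $k$ such entries can be used $k$ times.

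### 3.1 Partial Steps

Let $D=\lfloor r/2\rfloor$, so that $D\ge r/3$. Split the tasks into $D$ groups, each of size between $\lfloor K/D\rfloor$ and $2K/D$, and let $g(i)$ be the group of task $i$. Reserve $D$ coordinate vectors $b_1,\dots,b_D$. Call $U$ *two-level* if its columns have the form
$$u_i=v_{g(i)}+\sum_{\rho=1}^Da_{i\rho}\,b_\rho .$$
Such a matrix has rank at most $2D\le r$.

In a *partial step*, only a subset of *active* tasks receive instances. These have norm at most 1 and form a matrix of squared spectral norm at most $\kappa/2$.

**Lemma 4** *Assume (1). By adding coordinates, the instances of any sequence of partial steps can be completed to matrices $X_t$ with unit columns and $\|X_t\|^2_{s_\infty}\le\kappa$, in such a way that the following holds. If a labeling of the active tasks is separated by a two-level matrix with $\|u_i\|^2\le R^2/2$ for all $i$, then giving label $+1$ to the inactive tasks yields a separable sequence.*

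**Proof** Let $\theta^2=\min\{1,\kappa D/(4K)\}$, and add a coordinate vector $p_g$ for each group $g$. Give every inactive task $i$ the instance $\theta p_{g(i)}$, and add $p_g/\theta$ to $v_g$. Inactive tasks now have margin 1, and the margins of active tasks are unchanged. Each $\|u_i\|^2$ grows by $\theta^{-2}\le\max\{1,12K/(\kappa r)\}\le R^2/2$, so the new matrix is in $\mathcal U$.

The new instances are orthogonal to the active ones, and their squared spectral norm is at most $2\theta^2K/D\le\kappa/2$. Thus the matrix $Z=[z_1,\dots,z_K]$ of all instances of a step satisfies $\|Z\|_{s_\infty}^2\le\kappa/2$.

Now add $K$ coordinates on which $U$ vanishes. If $\kappa\le2$, fill these rows of $Z$ with $(I-Z^\top Z)^{1/2}$, which makes the columns orthonormal. If $\kappa>2$, fill them with the diagonal matrix of entries $(1-\|z_i\|^2)^{1/2}$. This gives unit columns and squared spectral norm at most $\kappa/2+1\le\kappa$. ■

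### 3.2 Masked Instances

Fix integers $k\ge1$ and $q\ge D$, and set $\delta=\sqrt{D/q}$. We describe the construction for one group, which has its own coordinate vectors $e_{j,l}$ for $(j,l)\in[k]\times[q]$.

For every task $i$ of the group and every $j\in[k]$, choose an injection $\pi_{ij}:[D]\to[q]$ and signs $s_{ij1},\dots,s_{ijD}$. Define
$$\alpha_{i\rho}=\sum_{j=1}^ks_{ij\rho}\,e_{j,\pi_{ij}(\rho)}\qquad(\rho\in[D]).$$
The masks of task $i$ are the $D$ vectors $\delta b_\rho-\alpha_{i\rho}$.

There is one step for each pair $(j,l)$. Task $i$ is active in it if $l=\pi_{ij}(\rho)$ for some $\rho$, which is then unique. Its unnormalized instance is
$$z_i=e_{j,l}+s_{ij\rho}\big(\delta b_\rho-\alpha_{i\rho}\big)=s_{ij\rho}\Big(\delta b_\rho-\sum_{j'\ne j}s_{ij'\rho}\,e_{j',\pi_{ij'}(\rho)}\Big).\tag{2}$$
Each task is active in exactly $Dk$ steps, and $\|z_i\|^2=k-1+\delta^2\le k$. We set $z_i=0$ for inactive tasks.

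**Lemma 5** *The injections and signs can be chosen so that, in every step,*
$$\Big\|\sum_iz_iz_i^\top\Big\|_{s_\infty}\le\tau:=\max\Big\{\frac{4eK}{q^2},\ k\log_2(4k^2q^2)\Big\}.$$

**Proof** We use the following consequence of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of spectral norm at most $k$. If $\tau\ge2e\|\mathbb ES\|_{s_\infty}$, then $\mathbb P(\|S\|_{s_\infty}\ge\tau)\le N2^{-\tau/k}$.

Choose all injections and signs independently and uniformly, and fix a step $(j,l)$. The matrices $z_iz_i^\top$ are independent. Task $i$ is active with probability $D/q$, and given this event $\rho$ is uniform on $[D]$. The random signs remove all cross terms from the second expression in (2). Hence
$$\mathbb E\,z_iz_i^\top=\frac Dq\Big(\frac{\delta^2}D\sum_\rho b_\rho b_\rho^\top+\frac1q\sum_{j'\ne j}\sum_{l'}e_{j',l'}e_{j',l'}^\top\Big)\preceq\frac D{q^2}\,I .$$
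Summing over the group gives $\|\mathbb ES\|_{s_\infty}\le2K/q^2$. Also $N=kq+D\le2kq$. By a union bound over the $kq$ steps, the claim fails with probability at most $2k^2q^2\,2^{-\tau/k}\le1/2$. ■

We can now prove the lower bound.

**Proof [Theorem 3]** We give three sequences of partial steps and complete each by Lemma 4. In all three the instances are fixed. The active tasks of a step have a common label, which is a fair sign independent of the past. Any learner therefore errs on half of the active predictions in expectation.

*First sequence.* For each $i$ and $\rho$, activate task $i$ alone with instance $b_\rho/\sqrt2$. Every labeling is separated by taking $v_g=0$ and $a_{i\rho}=\pm\sqrt2$, and then $\|u_i\|^2=2D\le R^2/2$. This forces $KD/2$ mistakes.

*Second sequence.* Each group gets $\lfloor R^2/4\rfloor$ steps. In each of them, $\min\{\lfloor\kappa\rfloor,\lfloor K/D\rfloor\}$ tasks of the group receive the same fresh coordinate vector divided by $\sqrt2$. Every labeling is separated by vectors $v_g$ with entries $\pm\sqrt2$ on the coordinates of group $g$, and $\|v_g\|^2\le R^2/2$. This forces $\Omega(\min\{K,\kappa r\}R^2)$ mistakes.

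*Third sequence.* Set
$$q=\max\Big\{D,\Big\lceil\Big(\frac K{\kappa R}\Big)^{2/3}\Big\rceil\Big\},\qquad k=\Big\lfloor\frac R{220\,\Lambda\sqrt q}\Big\rfloor,\qquad\lambda^2=\frac{22R}{\sqrt q}.$$
Suppose that $k\ge1$. Run the construction of Lemma 5 for one group after another, with instances $z_i/\lambda$.

We check that these are partial steps. Clearly $\|z_i\|^2\le k\le\lambda^2$. Since $q\le K$, $k\le R$ and $\Lambda\ge2$, we have $\log_2(4k^2q^2)\le4\Lambda$. The choice of $q$ gives $K/(\kappa q^2)\le R/\sqrt q$. Thus
$$\frac{2\tau}\kappa\le\max\Big\{\frac{8eR}{\sqrt q},\ 8k\Lambda\Big\}\le\lambda^2,$$
as required.

For each group $g$, let $\varepsilon^g$ have independent fair signs on the $kq$ coordinates of the group and zeros elsewhere. The label in step $(j,l)$ of the group is $\varepsilon^g_{j,l}$. For a task $i$ of group $g$, put
$$u_i=\lambda\Big(\varepsilon^g+\frac1\delta\sum_{\rho=1}^D(\alpha_{i\rho}^\top\varepsilon^g)\,b_\rho\Big).$$
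This defines a two-level matrix, and $u_i$ is orthogonal to every mask of task $i$. The first expression in (2) then gives $u_i^\top z_i/\lambda=\varepsilon^g_{j,l}$. So every active example has margin exactly 1.

By Hoeffding's inequality and a union bound, with probability at least $3/4$ we have $(\alpha_{i\rho}^\top\varepsilon^{g(i)})^2\le2k\ln(8KD)$ for all $i$ and $\rho$. Call such a choice of signs good. For a good choice, using $8KD\le4K^2$,
$$\|u_i\|^2\le\lambda^2kq\big(1+2\ln(8KD)\big)\le5\Lambda\lambda^2kq\le R^2/2,$$
and the completed sequence is separable.

There are $KDk$ active predictions, on which the expected number of mistakes is $KDk/2$. The choices that are not good contribute at most $KDk/4$ to this expectation. Hence some good choice forces at least $KDk/4$ expected mistakes.

If $k=0$, we use the first sequence in place of the third. In either case we force $\Omega\big(KrR/(\Lambda\sqrt q)\big)$ mistakes. Since $q\le\max\{r,\,2(K/(\kappa R))^{2/3}\}$, this is $\Omega(\min\{KR\sqrt r,Q\}/\Lambda)$. Taking the better of this sequence and the second one concludes the proof. ■

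**Remark 6** *For $r=2$ the hard tasks are $u_i=v+a_ib$, with $b$ a coordinate vector. So the lower bound applies even if the learner is told that the reference vectors agree on all features but one, and which one it is. To see the exponent, take $\kappa=1$ and $R\le K$, and ignore logarithms. Then $K\approx kq^2$ and $R^2\approx k^2q$, and the number of mistakes is $Kk\approx k^2q^2\approx(KR^2)^{2/3}$.*

## 4. A Nearly Matching Upper Bound

We now show that the construction is essentially the best one for fixed rank. This section does not assume (1), and allows nonseparable data.

**Theorem 7** *For every $d$ and every $L\ge0$ there is a deterministic learner, depending on $r,R,\kappa$ and $L$, that makes at most*
$$O\Big(L+\kappa rR^2+rK\ln(2R)+r\big(\kappa K^2R^4\,\ln K\,\ln(2R)\big)^{1/3}\Big)$$
*mistakes on every sequence on which some $U\in\mathcal U$ has hinge loss at most $L$.*

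Under (1) we have $K\le\kappa rR^2\le\kappa R^4$, and hence $rK\le Q$. The right inequality of Theorem 1 therefore follows by taking $L=0$.

### 4.1 Reduction to Weighted Trees

A *state* is a set $\mathcal V$ of pairs $(U,\ell)$, where $U\in\mathcal U$ and $\ell\in[0,L]$ is a remaining budget. The initial state is $\mathcal V_0=\mathcal U\times\{L\}$. To *charge* a state with some labeled examples, subtract from each budget the hinge loss of the corresponding $U$ on them, and discard the pairs whose budget becomes negative.

We consider finite binary trees in which the two edges leaving each internal node are marked $+1$ and $-1$. Each internal node carries a nonempty set $S\subseteq[K]$ and a matrix $Z=[z_1,\dots,z_K]$ such that
$$\|z_i\|\le1,\qquad z_i=0\ \text{ for } i\notin S,\qquad\|Z\|_{s_\infty}^2\le\kappa .$$
The *width* of the node is $|S|$. The edge marked $\varepsilon$ stands for the examples $(z_i,\varepsilon)$ of the tasks $i\in S$.

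A state *shatters* a tree if it remains nonempty when charged with the examples on any one root-to-leaf path. The *weight* of a tree is the least total width of such a path. Let $\Psi(\mathcal V)$ be the supremum of the weights of the trees shattered by $\mathcal V$, with $\Psi(\emptyset)=-\infty$.

For a real threshold $n>0$, define $\Psi_{\le n}$ and $\Psi_{>n}$ in the same way, allowing only nodes of width at most $n$ and greater than $n$, respectively. All three quantities are nonnegative on nonempty states, and charging never increases them.

> **Initialization:** $\mathcal V=\mathcal V_0$.
>
> For $t=1,2,\dots$:
> 1. Receive $X_t$. For $y\in\{-1,1\}^K$, let $\mathcal V_y$ be $\mathcal V$ charged with $X_t$ labeled by $y$.
> 2. Predict a vector $\widehat y$ that maximizes $\Psi(\mathcal V_{\widehat y})$.
> 3. Receive the label vector $y$ and set $\mathcal V\leftarrow\mathcal V_y$.

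Figure 1: The learner of Theorem 7.

**Lemma 8** *If $\Psi_{\le n}(\mathcal V_0)$ and $\Psi_{>n}(\mathcal V_0)$ are finite, then $\Psi(\mathcal V_0)\le\Psi_{\le n}(\mathcal V_0)+\Psi_{>n}(\mathcal V_0)$. In that case the learner of Figure 1 makes at most $\Psi(\mathcal V_0)$ mistakes whenever some $U\in\mathcal U$ has hinge loss at most $L$.*

**Proof** Walk down a tree shattered by $\mathcal V_0$, charging the state along the way. At a node with state $\mathcal V$, both successor states $\mathcal V^+$ and $\mathcal V^-$ are nonempty. Suppose $|S|\le n$. Attaching optimal trees for the successors to this node shows that
$$\Psi_{\le n}(\mathcal V)\ge|S|+\min\{\Psi_{\le n}(\mathcal V^+),\Psi_{\le n}(\mathcal V^-)\}.$$
So one edge lowers $\Psi_{\le n}$ by at least $|S|$, and it does not raise $\Psi_{>n}$. If $|S|>n$, the same holds with the roles exchanged. Following these edges gives a path of total width at most $\Psi_{\le n}(\mathcal V_0)+\Psi_{>n}(\mathcal V_0)$.

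Next consider a step in which the learner errs on the set $S\ne\emptyset$. Form a node with $z_i=y_ix_{i,t}$ for $i\in S$. Attach an optimal tree for $\mathcal V_y$ to its edge $+1$, and an optimal tree for $\mathcal V_{\widehat y}$ to its edge $-1$. Since hinge losses outside $S$ are nonnegative, $\mathcal V$ shatters the result. By the choice of $\widehat y$, we get $\Psi(\mathcal V)\ge|S|+\Psi(\mathcal V_y)$. The learner's state is never empty, so the claim follows. ■

### 4.2 Wide and Narrow Nodes

Both remaining estimates use a random path. Take a tree of weight $m\ge1$ shattered by $\mathcal V_0$, and follow independent fair signs $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$ from the root. Stop when the total width reaches $m$, and delete any surplus tasks from the last node. Let $(S_t,Z_t)$ be the $t$-th node, with columns $z_{i,t}$, and put $S_t=\emptyset$ and $Z_t=0$ after stopping.

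Then $(S_t,Z_t)$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Moreover, there is $U=U(\varepsilon)\in\mathcal U$ such that
$$\sum_{t=1}^m|S_t|=m,\qquad\sum_{t=1}^m\sum_{i\in S_t}\ell_{i,t}\le L,\qquad\text{where }\ \ell_{i,t}=[1-\varepsilon_tu_i^\top z_{i,t}]_+ .\tag{3}$$

Wide nodes correspond to the regime in which CCG's bound is effective. The next lemma is their Schatten norm argument transferred to trees.

**Lemma 9** $\ \Psi_{>n}(\mathcal V_0)\le2L+8e(2\ln K+1)\,\kappa rKR^2/n$.

**Proof** For $p\ge1$, Ball et al. (1994) show that
$$\tfrac12\big(\|V+Z\|_{s_{2p}}^2+\|V-Z\|_{s_{2p}}^2\big)\le\|V\|_{s_{2p}}^2+(2p-1)\|Z\|_{s_{2p}}^2 .$$
Take $p=\lceil\ln K\rceil$, so that $\|Z_t\|_{s_{2p}}^2\le K^{1/p}\kappa\le e\kappa$. All widths exceed $n$, so $m>n$ and at most $m/n+1\le2m/n$ of the $Z_t$ are nonzero. Applying the inequality one step at a time to $V=\sum_t\varepsilon_tZ_t$ gives
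$$\mathbb E\|V\|_{s_\infty}^2\le\mathbb E\|V\|_{s_{2p}}^2\le2e(2\ln K+1)\,\kappa m/n .$$
By (3) and $\|U\|_{s_1}\le R\sqrt{rK}$, we also have $m-L\le\langle U,V\rangle\le R\sqrt{rK}\,\|V\|_{s_\infty}$. Hence either $m\le2L$, or $m^2/4\le rKR^2\,\mathbb E\|V\|_{s_\infty}^2$. The claim follows in both cases. ■

Narrow nodes need a different argument, in which the rank itself is used.

**Lemma 10** *Let $H=rK\ln(1+4R)$. Then*
$$\Psi_{\le n}(\mathcal V_0)\le32L+32\kappa rR^2+256H+64R\sqrt{nrH}.$$

The proof is in the appendix. Here $rR^2$ measures the complexity of the shared subspace, and $H$ that of the task coefficients. A delay of $n$ labels might be expected to multiply one of them by $n$. According to the lemma, it costs only $\sqrt n$ times their geometric mean.

**Proof [Theorem 7]** Combine Lemmas 8, 9 and 10 with $n=\big(\kappa R\sqrt K\,\ln K/\sqrt{\ln(2R)}\big)^{2/3}$. The two terms that depend on $n$ are then both of order $r(\kappa K^2R^4\ln K\ln(2R))^{1/3}$. ■

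**Remark 11** *If one task is presented at each step, the second half of the proof of Lemma 8 applies with $\Psi_{\le1}$ in place of $\Psi$ and with $\kappa=1$. Lemma 10 then gives $O(L+rR^2+rK\ln(2R))$ mistakes. Now take $r=2$, $\kappa=1$, $K\ge4$ and $R^2=12K$. A learner that sees each label immediately after predicting it needs $O(K\ln K)$ mistakes on separable sequences. By Theorem 3, a learner that must wait for the end of the step needs $\Omega(K^{4/3}/\ln K)$. The delay is thus polynomially costly, although the withheld labels concern only instances orthogonal to the current one.*

## 5. A Lower Bound for the Matrix Perceptron

The potential-based classifier of CCG keeps a matrix $V$ whose $i$-th column is the sum of $y_{i,t}x_{i,t}$ over the past mistakes on task $i$. It predicts $\mathrm{SGN}(w_i^\top x_{i,t})$, where $[w_1,\dots,w_K]=W=\nabla\frac12\|V\|^2$ for a unitarily invariant norm $\|\cdot\|$. We assume the norm is differentiable away from zero, so that $W$ is defined, and that $\mathrm{SGN}(0)$ is a fixed sign $s_0$.

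**Theorem 12** *Let $K$ be a multiple of 4, $R^2\ge2K$ and $d=K+3$. For every such norm there is a sequence with $\kappa=2$, separated by a matrix with identical columns of norm at most $R$, on which this classifier makes at least $K\lfloor R^2/200\rfloor$ mistakes.*

**Proof** We may assume $R^2\ge200$. Let $\gamma=\sqrt2/R\le1/10$ and $N=\lfloor R^2/200\rfloor\le1/(100\gamma^2)$. The common reference vector is $(0,0,1/\gamma,1,\dots,1)$, whose squared norm is $R^2/2+K\le R^2$. Identify the first two coordinates with $\mathbb C$, and let $\omega=\sqrt{-1}$.

Split the tasks into quadruples, and visit them cyclically, $N$ times each. In a visit, the four tasks $j=0,1,2,3$ get label $-s_0$ and signed instances $yx=(\omega^jz,\gamma,0,\dots,0)$, where $|z|^2=1-\gamma^2$. Every other task $i$ gets label $s_0$ and instance $s_0e_{3+i}$. All margins equal 1, and $X_tX_t^\top$ is diagonal with entries at most 2.

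We show by induction that $z$ can be chosen so that exactly the four visited tasks err. The invariant is that, after $c_g$ visits to quadruple $g$, its columns of $V$ are $(\omega^j\zeta_g,\,c_g\gamma,\,0,\dots,0)$ with $c_g/2\le|\zeta_g|^2\le c_g$.

Under the invariant, only the first three rows of $V$ can be nonzero, and they are orthogonal. The first two have norm $\sigma_1$ and the third has norm $\sigma_3$, where
$$\sigma_1^2=2\sum_g|\zeta_g|^2\ \ge\ \sum_gc_g\ \ge\ 4\gamma^2\sum_gc_g^2=\sigma_3^2 .$$

Write $\frac12\|V\|^2=f(\sigma(V))$, where $f$ is convex, differentiable, and invariant under permutations and sign changes. By Lewis (1995), $W$ is obtained from a singular value decomposition of $V$ by replacing $\sigma(V)$ with $\nabla f(\sigma(V))$. By symmetry and convexity, the entries of $\nabla f(\sigma)$ are nonnegative, are ordered like those of $\sigma$, agree where those of $\sigma$ agree, and vanish where $\sigma$ does. So for $V\ne0$, the matrix $W$ is $V$ with its first two rows multiplied by $f_1/\sigma_1$ and its third by $f_3/\sigma_3$, for some $f_1\ge f_3\ge0$. For $V=0$ we have $W=0$.

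In particular, each unvisited task has $w_i^\top x_{i,t}=0$ and is predicted correctly. A visited task errs whenever $y\,w_i^\top x\le0$.

Let the current quadruple have $c$ earlier visits and parameter $\zeta$. If $c=0$, its weights vanish and any $z$ of the prescribed modulus works. If $c\ge1$, all counts lie in $[c,2c]$, so $\sigma_1^2\le Kc$ and $\sigma_3^2\ge K\gamma^2c^2$. Choose
$$z=\big(-2\gamma+\omega\sqrt{1-5\gamma^2}\big)\,\zeta/|\zeta| .$$
For each of the four tasks,
$$y\,w_i^\top x=-2\gamma\frac{f_1|\zeta|}{\sigma_1}+\gamma\frac{f_3\,c\gamma}{\sigma_3}\le\frac{\gamma f_1}{\sqrt K}\big(1-\sqrt2\big)\le0,$$
so all four err. Finally, $|\zeta+z|^2-|\zeta|^2=1-\gamma^2-4\gamma|\zeta|$. This lies in $[1/2,1]$ because $\gamma|\zeta|\le\gamma\sqrt N\le1/10$, and the invariant is preserved. ■

This is consistent with Theorem 9 of CCG, since each step contains only four mistakes. On the same sequences, the learner of Theorem 7 with $r=1$ and $\kappa=2$ makes $O\big(R^2+(KR^2)^{2/3}\ln(KR)\big)$ mistakes.

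## 6. Conclusions and Open Problems

For tasks of fixed rank $r\ge2$ in the range (1), we have determined the minimax number of mistakes in the simultaneous protocol up to logarithmic factors. With orthonormal instances, the best possible improvement on the bound for independent Perceptrons is about $\min\{K,(KR^2)^{1/3}\}$. The following questions remain open.

1. Can the bound of Theorem 7 be attained in polynomial time? By Theorem 12, changing the norm in the matrix Perceptron is not enough.
2. What is the minimax rate for rank one? Theorem 7 applies, but the masks of Section 3 need a second dimension.
3. For $\kappa R<K<\kappa Rr^{3/2}$ our bounds may differ by a factor $r^{1/3}$ beyond logarithms. Which of $Q$ and $KR\sqrt r$ is correct there, if either?

## Appendix A. Proof of Lemma 10

The plan is to reveal a noisy copy of the shared subspace. The noise is large enough that most signs of the random path remain unpredictable. Given the noisy copy, each task has only $r$ parameters left with which to fit those signs.

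Take a tree of weight $m\ge1$, shattered by $\mathcal V_0$, with all widths at most $n$. We use the random path of (3).

*Step 1: the noisy subspace.* Write $u_i=Ba_i$, where $\|a_i\|\le1$ and $B=B(\varepsilon)\in\mathbb R^{d\times r}$ is $R$ times an orthonormal basis of the column space of $U(\varepsilon)$, padded with zero columns. Thus $\|B\|_{s_\infty}\le R$ and $\|B\|_{s_2}^2\le rR^2$.

Fix a $1/(2R)$-net $\mathcal N$ inside the unit ball of $\mathbb R^r$, with $|\mathcal N|\le(1+4R)^r$. Let $\widehat a_i=\widehat a_i(\varepsilon)\in\mathcal N$ be nearest to $a_i$. Let $G$ be a $d\times r$ standard Gaussian matrix independent of $\varepsilon$, and set
$$\sigma^2=\frac{2nrR^2}m,\qquad Y=B+\sigma G,\qquad\nu_{i,t}=\sigma z_{i,t}^\top G\,\widehat a_i .$$
Since $\|B\widehat a_i-u_i\|\le1/2$, for $i\in S_t$ we have
$$\varepsilon_t\,z_{i,t}^\top Y\widehat a_i\ \ge\ \tfrac12-\ell_{i,t}+\varepsilon_t\nu_{i,t}.\tag{4}$$

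*Step 2: the signs remain unpredictable.* Let $\mathcal F_{t}$ be generated by $Y,\varepsilon_1,\dots,\varepsilon_{t}$, and let $\beta_t=\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]$. The mutual information $I(\varepsilon;Y)$ is at most the expected Kullback-Leibler divergence of the law of $Y$ given $\varepsilon$ from any fixed law. Using the law of $\sigma G$ gives $I(\varepsilon;Y)\le rR^2/(2\sigma^2)$. The chain rule and Pinsker's inequality give $I(\varepsilon;Y)\ge\frac12\sum_t\mathbb E\beta_t^2$. Therefore
$$\sum_t\mathbb E\beta_t^2\le\frac{rR^2}{\sigma^2}=\frac m{2n}.\tag{5}$$

Define weights $w_t=1-\varepsilon_t\beta_t\in[0,2]$. Then $w_t\varepsilon_t=\varepsilon_t-\beta_t$ has mean zero given $\mathcal F_{t-1}$, and $\mathbb E[w_t\mid\mathcal F_{t-1}]=1-\beta_t^2$. As $|S_t|$ is $\mathcal F_{t-1}$-measurable and at most $n$, (3) and (5) yield
$$\mathbb E\sum_tw_t|S_t|\ge m/2.\tag{6}$$

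*Step 3: the noise.* Given $\varepsilon$, each $\nu_{i,t}$ is a centered Gaussian of variance at most $\sigma^2$. The sum
$$\nu_t=\sum_{i\in S_t}\nu_{i,t}=\sigma\Big\langle G,\sum_{i\in S_t}z_{i,t}\widehat a_i^\top\Big\rangle$$
is also a centered Gaussian given $\varepsilon$. Its variance is at most $\sigma^2\|Z_t\|_{s_\infty}^2\sum_{i\in S_t}\|\widehat a_i\|^2\le\sigma^2\kappa|S_t|$. This is the only place in the proof where $\kappa$ enters. Hence $\mathbb E\,\varepsilon_t\nu_t=0$, and by the Cauchy-Schwarz inequality and (5),
$$\mathbb E\sum_tw_t\varepsilon_t\nu_t=-\mathbb E\sum_t\beta_t\nu_t\ \ge\ -\sqrt{\frac{rR^2}{\sigma^2}}\sqrt{\sigma^2\kappa m}=-\sqrt{\kappa rR^2m}.\tag{7}$$

*Step 4: the tasks fit the signs well.* Let $\phi(s)=\max\{-1,\min\{1,s\}\}$ and $h(s)=\phi(s)-\phi(s)^2/2$. The function $h$ is nondecreasing and 2-Lipschitz, and $h(s)\ge s-s^2/2$ for all real $s$. For $\eta>0$ and $a\in\mathcal N$, define
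$$F_i(a)=\sum_{t\,:\,i\in S_t}w_t\,h\big(\eta\,\varepsilon_t\,z_{i,t}^\top Ya\big).$$
By (4) and the three properties of $h$,
$$h\big(\eta\varepsilon_tz_{i,t}^\top Y\widehat a_i\big)\ \ge\ h\big(\tfrac\eta2+\eta\varepsilon_t\nu_{i,t}\big)-2\eta\ell_{i,t}\ \ge\ \frac\eta2+\eta\varepsilon_t\nu_{i,t}-\eta^2\Big(\frac14+\nu_{i,t}^2\Big)-2\eta\ell_{i,t}.$$
Multiply by $w_t$, sum over $t$ and $i\in S_t$, and take expectations. We use (6) for the first term, (7) for the second, and $w_t\le2$ with (3) for the other two. This gives
$$\mathbb E\sum_{i=1}^KF_i(\widehat a_i)\ \ge\ \frac{\eta m}4-\eta\sqrt{\kappa rR^2m}-2\eta^2m\Big(\frac14+\sigma^2\Big)-4\eta L.\tag{8}$$

*Step 5: no point of the net fits them too well.* Fix $i$ and $a\in\mathcal N$, and let $\phi_t=\phi(\eta z_{i,t}^\top Ya)$. This variable is $\mathcal F_{t-1}$-measurable and vanishes when $i\notin S_t$. Put $\xi_t=w_t\varepsilon_t\phi_t/4$, so that $|\xi_t|\le1/2$ and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$. Since $\phi$ is odd and $w_t^2\le2w_t$,
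$$F_i(a)=\sum_t\Big(w_t\varepsilon_t\phi_t-\frac{w_t\phi_t^2}2\Big)\le4\sum_t(\xi_t-\xi_t^2).$$
For $\xi\ge-1/2$ we have $\exp(\xi-\xi^2)\le1+\xi$. Thus $\mathbb E\exp(F_i(a)/4)\le\mathbb E\prod_t(1+\xi_t)=1$. By Jensen's inequality, $\mathbb E\max_{a\in\mathcal N}F_i(a)\le4\ln|\mathcal N|$. Summing over the tasks,
$$\mathbb E\sum_{i=1}^KF_i(\widehat a_i)\le4H.\tag{9}$$

*Step 6: conclusion.* Compare (8) with (9), multiply by $4/\eta$, and substitute $m\sigma^2=2nrR^2$. We obtain
$$m\le16L+4\sqrt{\kappa rR^2m}+\frac{16H}\eta+\eta\big(2m+16nrR^2\big).$$
For the best $\eta$, the last two terms sum to $8\sqrt{H(2m+16nrR^2)}\le4\sqrt{8Hm}+32R\sqrt{nrH}$. Now apply $4\sqrt{xm}\le m/4+16x$ with $x=\kappa rR^2$ and with $x=8H$. This leaves
$$\frac m2\le16L+16\kappa rR^2+128H+32R\sqrt{nrH},$$
which is the claim. ■
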